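# The Limit Distribution of Nonparametric Efficiency Measures when Only the Input and Output Sets Are Convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Production theory usually requires the input sets and the output sets to be convex, but not the production set. The smallest such technology containing a sample is the limit of a possibly infinite recursion. We derive the asymptotic distribution of the resulting efficiency scores, with $p$ inputs and $q$ outputs. Consider a frontier point with a second order expansion, positive shadow prices, positively curved isoquants and a positive continuous density. There the error, multiplied by $n^{2/(p+q+2)}$, converges to a continuous law, and subsampling gives asymptotically exact confidence intervals. An asymptotically equivalent score is computed by polynomially many ordinary DEA programs. The theorem is proved for convexity within each of $B$ disjoint groups of variables, where the rate is $n^{-2/(p+q+B)}$. DEA and FDH are the two extreme cases.

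## 1 Introduction

Since Farrell (1957), a production unit has been scored by its distance to the boundary of the smallest set that contains the observed units and obeys a list of axioms. Free disposability alone gives the Free Disposal Hull (FDH) of Deprins *et al.* (1984). Adding convexity of the whole production set gives Data Envelopment Analysis (DEA), in the form of Banker *et al.* (1984).

The sampling theory of these two estimators is well developed. Kneip, Park and Simar (1996, 1998) obtained rates for DEA with $p$ inputs and $q$ outputs. For a twice differentiable frontier the rate is $n^{-2/(p+q+1)}$. Limit distributions are due to Gijbels *et al.* (1999), Jeong and Park (2006) and Kneip, Simar and Wilson (2008). For FDH, Park, Simar and Weiner (2000) found a Weibull limit at the rate $n^{-1/(p+q)}$.

Neither estimator matches the customary axioms. As Kneip, Park and Simar (1996, Section 2.1) recall from Shephard (1970), these are disposability, convexity of each input set and convexity of each output set. Their statistical model then assumes a convex production set. This is much stronger, and it excludes S-shaped technologies. Under the customary axioms DEA may be inconsistent, while FDH ignores both convexity assumptions.

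Petersen (1990) and Bogetoft (1996) convexified the input sets or the output sets. Bogetoft, Tama and Tind (2000) imposed both conditions and described the smallest technology by a recursion that need not terminate. Post (2001) gave consistent estimators for certain nonconvex technologies, and Podinovski (2005) considered convexity in selected variables. Mukherjee *et al.* (2020) proved risk bounds for the related regression problem with one output. We know of no limit distribution or confidence interval for the estimator that imposes both conditions. This paper provides them at regular frontier points, together with a finite algorithm.

The usual proof magnifies the sample near the frontier and takes the hull of the limiting Poisson process. Here that fails: when $p,q\ge2$, the hull of the limiting process has volume zero. The estimator is built from chains of convex combinations that cross all scales. We first show that these chains fill the interior. We then show, by a maximum principle, that distant observations have no other effect in the limit.

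Some of the tools have precedents. Separation by biconvex functions, which can fail for general biconvex sets, was studied by Aumann and Hart (1986). Our barrier and maximum principle imitate the Levi polynomial and the principle of Rossi (1960) in complex analysis. For ordinary convex hulls, localization of the Poisson limit was developed by Calka *et al.* (2013).

Section 2 defines the estimators. Section 3 gives the assumptions and describes the limit. The theorem is stated and proved in Section 4, and Section 5 concludes.

## 2 Frontier Analysis and Envelopment Estimators

### 2.1 The Frontier Model

Let $d=p+q$, and represent inputs $x\in\mathbb R^p_+$ and outputs $y\in\mathbb R^q_+$ by $z=(-x,y)$. We let disposal continue to negative outputs, which adds no information. Free disposability of the production set $\Psi$ then reads

$$\Psi-\mathbb R^d_+\subseteq\Psi. \tag{2.1}$$

Split the coordinates into $B$ blocks of sizes $d_1,\dots,d_B$. Write $z=(z^1,\dots,z^B)$, and let $(w,z^{-b})$ denote $z$ with block $b$ replaced by $w$. A set is *multiconvex* if it contains the segment between any two of its points that differ in one block only. A function is multiconvex if it is convex on all such segments. A *technology* is a closed multiconvex set satisfying (2.1).

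The main cases are listed below, with the rates given by Theorem 1. The second row is that of the customary axioms.

| Blocks | $B$ | Estimator | Rate |
|---|---|---|---|
| all variables together | $1$ | DEA | $n^{-2/(p+q+1)}$ |
| the inputs; the outputs | $2$ | Bogetoft–Tama–Tind | $n^{-2/(p+q+2)}$ |
| the inputs; each output alone | $q+1$ | Petersen | $n^{-2/(p+2q+1)}$ |
| each input alone; the outputs | $p+1$ | Petersen | $n^{-2/(2p+q+1)}$ |
| each variable alone | $d$ | FDH | $n^{-1/(p+q)}$ |

The input score of a fixed unit $(x,y)$ is $\theta=\inf\{t\mid(-tx,y)\in\Psi\}$. Put $z_0=(-\theta x,y)$ and $r=(x,0)$. If $\Psi$ is replaced by a subset $E$, the score increases by

$$\Delta(E)=\inf\{s\ge0\mid z_0-sr\in E\}. \tag{2.2}$$

We use only that $r\ge0$ and $r\neq0$. The output score $\lambda$ is therefore covered as well, with $z_0=(-x,\lambda y)$ and $r=(0,y)$.

### 2.2 The Minimal Extrapolation Approach

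Given observations $Z_i=(-x_i,y_i)$, $i=1,\dots,n$, let $\widehat\Psi$ be the intersection of all technologies containing them. It is a technology, and its score is $\hat\theta=\theta+\Delta(\widehat\Psi)$.[^1]

To obtain a finite algorithm, we allow convex combinations of observed blocks only. For a set $E$ satisfying (2.1), let

$$T_bE=\big\{z\mid z^b\le w\text{ for some }w\in\operatorname{conv}\{Z_i^b\mid (Z_i^b,z^{-b})\in E\}\big\}. \tag{2.3}$$

This set satisfies (2.1), and its sections in block $b$ are convex. Starting from the FDH set $\Psi_0=\bigcup_i(Z_i-\mathbb R^d_+)$, define

$$\Psi_{k+1}=\bigcup_bT_b\Psi_k,\qquad \widetilde\Psi=\bigcup_k\Psi_k,\qquad \Psi^\flat=\bigcap_bT_b\widetilde\Psi. \tag{2.4}$$

Since $\Psi_0\subseteq T_b\Psi_0$, the sets $\Psi_k$ increase. For every $b$,

$$\Psi_0\subseteq\Psi^\flat\subseteq T_b\widetilde\Psi\subseteq\widetilde\Psi\subseteq\widehat\Psi. \tag{2.5}$$

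To decide whether $z\in\widetilde\Psi$, it suffices to run (2.4) on the grid $\prod_b\{Z_1^b,\dots,Z_n^b,z^b\}$. The recursion stops after at most $(n+1)^B$ rounds, and each test is a linear program. In total, $O(n^{2B})$ programs are needed.

For the customary axioms the grid is a table, with input vectors as rows and output vectors as columns. First mark the cells dominated by an observation. Then repeatedly mark a cell if its inputs are feasible, in the DEA sense, relative to the marked cells of its column, or if its outputs are feasible relative to the marked cells of its row. The score relative to $T_1\widetilde\Psi$ is

$$\tilde\theta=\min\Big\{t\ \Big|\ tx\ge\sum_i\gamma_ix_i,\ \sum_i\gamma_i=1,\ \gamma_i\ge0,\ \gamma_i=0\text{ unless }(x_i,y)\text{ is marked}\Big\}. \tag{2.6}$$

For a general partition we likewise put $\tilde\theta=\theta+\Delta(T_1\widetilde\Psi)$.

## 3 The Statistical Model

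**Assumption A1.** *$Z_1,\dots,Z_n$ are i.i.d. with a law $P$ carried by a technology $\Psi$.*

The other assumptions concern only the point $z_0$. For a vector $\nu$ of strictly positive shadow prices, put $g_b=\nu^b\cdot(z^b-z_0^b)$. Let $v^b\in\mathbb R^{d_b-1}$ be orthonormal coordinates of the part of $z^b-z_0^b$ orthogonal to $\nu^b$.

**Assumption A2.** *There are a strictly positive $\nu$ with $\nu\cdot r=1$, and a symmetric matrix $M$ with positive definite diagonal blocks $M_{bb}$, with the following property. For each $\epsilon>0$, in some neighbourhood of $z_0$,*

$$\Big\{\sum_bg_b+v'Mv\le-\epsilon(|g|+|v|^2)\Big\}\subseteq\Psi\subseteq\Big\{\sum_bg_b+v'Mv\le\epsilon(|g|+|v|^2)\Big\}.$$

Suppose that $\Psi=\{\Phi\le0\}$ near $z_0$, where $\Phi$ is twice differentiable at $z_0$ with gradient $\nu$. Then the expansion holds, and $M$ is half the Hessian in the directions $v$. Positivity of the $M_{bb}$ says that the isoquants are curved. The matrix $M$ itself may be indefinite, and the curvature in the directions $g$ is unrestricted.

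**Assumption A3.** *Near $z_0$, $P$ has a density $f$, and $f(z)\to f_0\in(0,\infty)$ as $z\to z_0$ within $\Psi$.*

With empty determinants equal to one, set

$$m=\frac{d+B}{2},\qquad h_n=\left(\frac{\prod_b|\nu^b|\sqrt{\det M_{bb}}}{nf_0}\right)^{1/m},\qquad \Gamma_{bb'}=M_{bb}^{-1/2}M_{bb'}M_{b'b'}^{-1/2}. \tag{3.1}$$

The limit lives in the magnified coordinates $\zeta=(u,a)$, with blocks $\zeta^b=(u^b,a_b)$ given by

$$u^b=h_n^{-1/2}M_{bb}^{1/2}v^b,\qquad a_b=g_b/h_n. \tag{3.2}$$

Let $e_b$ be the unit vector of the coordinate $a_b$, and let $\mathbf e=\sum_be_b$. Define a depth and a size by

$$D(\zeta)=-\sum_ba_b-u'\Gamma u,\qquad \|\zeta\|=\max_b\max(|a_b|,|u^b|^2).$$

Put $\Omega=\{D\ge0\}$ and $K_R=\{\|\zeta\|\le R\}$. For a set $E$, let $\ell_E(R)$ be the supremum of $\max(D,0)$ over $K_R\setminus E$, with $\sup\emptyset=0$.

Call $E$ *admissible* if it is closed and multiconvex, satisfies $E-se_b\subseteq E$ for all $b$ and $s\ge0$, and

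$$\ell_E(R)=O(\log R)\quad\text{as }R\to\infty. \tag{3.3}$$

The diagonal blocks of $\Gamma$ are identity matrices, so $\Omega$ is admissible. Let $\Pi$ be a Poisson process of unit intensity on $\Omega$. Let $\mathcal H=\mathcal H(\Pi)\subseteq\Omega$ be the intersection of all admissible sets containing $\Pi$, and put

$$H(t)=\Pr(-te_1\in\mathcal H). \tag{3.4}$$

Measurability is checked after Lemma 4.

Condition (3.3) is essential. Under the customary axioms with $p,q\ge2$, no two points of $\Pi$ share $u^1$ or $u^2$. The set $\Pi-\mathbb R_+e_1-\mathbb R_+e_2$ is then already multiconvex, and it has volume zero.

## 4 The Limit Theorem

**Theorem 1.** *Under Assumptions A1 to A3, there are constants $c,C>0$ such that:*

*(1) $H$ is a continuous distribution function, $H(0)=0$, and $e^{-Ct^m}\le1-H(t)\le Ce^{-ct^m}$ for $t\ge0$.*

*(2) For every $t$,*
$$\Pr\big(\hat\theta-\theta\le t\,h_n\big)\longrightarrow H(t).$$

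*(3) $\Delta(\Psi^\flat)-\Delta(\widehat\Psi)=o_P(h_n)$. In particular, $\tilde\theta-\hat\theta=o_P(h_n)$.*

*(4) The rate cannot be improved at $P$ within the model A1. There are technologies $\Psi_n'\subseteq\Psi$, with scores $\theta_n'$ and laws $P_n'=P(\cdot\mid\Psi_n')$, such that for large $n$ every estimator $\bar\theta$ satisfies*
$$P^n(|\bar\theta-\theta|\ge ch_n)+(P_n')^n(|\bar\theta-\theta_n'|\ge ch_n)\ge c.$$

**Corollary 1.** *Assume A1 to A3, and let $0<\alpha<1$, $k\to\infty$ and $k/n\to0$. Let $\tilde\theta_I$ be the score computed from a subsample $I$ of size $k$. Let $Q_n$ be the $(1-\alpha)$-quantile of $k^{1/m}(\tilde\theta_I-\tilde\theta)$ over all such subsamples. Then*
$$\Pr\big(\tilde\theta-n^{-1/m}Q_n\le\theta\le\tilde\theta\big)\longrightarrow1-\alpha.$$
*The same holds for $\hat\theta$.*

The law $H$ depends only on the block sizes and on $\Gamma$. For two blocks, rotating $u^1$ and $u^2$ shows that $\Gamma$ enters only through the singular values of $\Gamma_{12}$. If at most one block has more than one variable, $H$ contains no unknown parameter.

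At a given frontier point, the orientation of the score affects only the scale $h_n$. The asymmetry between $p$ and $q$ in the table comes from the axioms imposed.

The alternatives in (4) need not be smooth. If smoothness in all directions is imposed on the whole model, bandwidth methods such as those of Hall *et al.* (1998) can be faster.

**Proof of Theorem 1.** Write $h=h_n$. Let $\Omega_n$, $\widehat A_n$, $\widetilde A_n$, $A_n^\flat$ and $\Pi_n$ be the images under (3.2) of $\Psi$, $\widehat\Psi$, $\widetilde\Psi$, $\Psi^\flat$ and the sample. The constants $c,C$ may change from line to line.

### Step 1: Symmetries and a barrier

By A2, A3 and (3.1), for each $\epsilon>0$ there is $\kappa_\epsilon>0$ such that, inside $K_{\kappa_\epsilon/h}$,

$$\{D\ge\epsilon\|\zeta\|\}\subseteq\Omega_n\subseteq\{D\ge-\epsilon\|\zeta\|\}, \tag{4.1}$$

and the intensity of $\Pi_n$ on $\Omega_n$ lies in $[1-\epsilon,1+\epsilon]$. Hence compact subsets of $\{D>0\}$ are eventually inside $\Omega_n$, and compact subsets of $\{D<0\}$ are eventually outside. Moreover, $\Pi_n$ converges in law to $\Pi$ in the vague topology.

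For $\xi=(\bar u,\bar a)$, $\zeta=(u,a)$ and $s>0$, put

$$\xi*\zeta=\Big(\bar u+u,\ \big(\bar a_b+a_b-2(\Gamma\bar u)^b\cdot u^b\big)_b\Big),\qquad \delta_s\zeta=(\sqrt s\,u,\ sa).$$

Direct computation shows that $*$ is a group law, that $\delta_s$ is an automorphism, and that

$$D(\xi*\zeta)=D(\xi)+D(\zeta),\qquad D(\delta_s\zeta)=sD(\zeta), \tag{4.2}$$

$$\|\xi_0*\cdots*\xi_j\|\le C\Big(\sum_{i=0}^j\|\xi_i\|^{1/2}\Big)^2, \tag{4.3}$$

with $C$ independent of $j$. The maps $\zeta\mapsto\xi*\zeta$ and $\delta_s$ act affinely on each block separately and preserve admissibility. Their Jacobians are $1$ and $s^m$.

If $D(\xi)=0$, then $\xi*\Pi$ has the law of $\Pi$. Any two points of equal depth are related by such a translation, so

$$\Pr(\zeta\in\mathcal H)=H(D(\zeta))\quad\text{for every }\zeta. \tag{4.4}$$

Let $\gamma\ge1$ bound the operator norm of $\Gamma$, let $\Lambda=2B\gamma+1$, and define

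$$U(\zeta)=\Lambda\big(D(\zeta)+|u|^2\big)+|a|^2-\Big(\sum_ba_b\Big)^2,\qquad U_R=U\circ\delta_{1/R}.$$

The terms $|u^b|^2$ and $a_b^2$ cancel, so $U$ is affine in each block. On $\Omega\cap K_1$ we have

$$\Big(\sum_b a_b\Big)^2\le B\Big|\sum_b a_b\Big|\le B\gamma(D+|u|^2),$$

and hence $U\ge|u|^2+|a|^2$ there. It follows that

$$U_R\ge0\text{ on }\Omega\cap K_R,\qquad U_R\ge1\text{ on }\Omega\cap\partial K_R,\qquad \frac{\partial U_R}{\partial a_b}\le-\frac1R\text{ on }K_R. \tag{4.5}$$

The definition also gives

$$U_R(\zeta)=O(1/R)\text{ for fixed }\zeta,\qquad U_R(0,a)\le\Lambda D(0,a)/R\text{ for }a\le0. \tag{4.6}$$

### Step 2: Adding and removing points

Given $z$, $w$ and $s>0$, a *probe* of $(z,w,s)$ is a point with one block equal to $z^b+s(z^b-w^b)$ and each other block taken from $z$ or from $w$. There are finitely many probes. The notion is preserved by maps that act affinely on each block separately.

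**Lemma 1.** *If $w$ is an observation and all probes of $(z,w,s)$ lie in $\Psi^\flat$, then $z\in\Psi^\flat$. Likewise, a multiconvex set that contains a point $w$ and all probes of $(z,w,s)$ contains $z$.*

*Proof.* Replace the blocks of $w$ by those of $z$, one at a time. When block $b$ is replaced, the new point lies between the current point and a probe, and these three points differ only in block $b$. This proves the second claim.

For the first claim, suppose the current point lies in $\widetilde\Psi$. Its block $b$ is an observed block, so it lies in $T_b\widetilde\Psi$. The probe lies there too. The new point is therefore in $T_b\widetilde\Psi\subseteq\widetilde\Psi$. Any block can be treated last, so $z\in\Psi^\flat$. ∎

**Lemma 2.** *Let $E$ be closed and multiconvex, and let $K$ be a convex body. Let $G$ be continuous and multiconvex on $K$, with $G\le0$ on $E\cap\partial K$. Then the cut $E'=E\setminus\{\zeta\in K\mid G(\zeta)>0\}$ is closed and multiconvex. If $E-\mathbb R_+w\subseteq E$ and $G$ is nondecreasing in the direction $w$, then $E'-\mathbb R_+w\subseteq E'$.*

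*Proof.* The removed part is relatively open in $E$. Take a segment in one block with endpoints in $E'$. It lies in $E$. Its intersection with $K$, if not empty, is a segment whose endpoints are original endpoints or points of $E\cap\partial K$. Thus $G\le0$ at these endpoints, and so between them.

Similarly, a half-line in the direction $-w$ from a point of $E'$ has $G\le0$ at its first point in $K$, and so at all its later points in $K$. ∎

### Step 3: Separation

The distance to a multiconvex set need not be a multiconvex function. We use a volume in its place. For admissible $E$, define

$$F_E(\zeta)=\operatorname{vol}_B\Big\{s\in\mathbb R^B_+\ \Big|\ \zeta-\sum_bs_be_b\notin E\Big\}. \tag{4.7}$$

**Lemma 3.** *The function $F_E$ is finite, locally Lipschitz, multiconvex and nondecreasing in each $a_b$. It vanishes exactly on $E$. Moreover:*

*(i) if $s>0$ and $\zeta-s\mathbf e\notin E$, then $F_E(\zeta)\ge s^B$;*

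*(ii) if $\ell_E(2R)+1\le R$, then $F_E\le(\ell_E(2R)+1)^B$ on $\Omega\cap K_R$.*

*Proof.* If $\zeta-Le_b\in E$ for all $b$, then $F_E(\zeta)\le L^B$. By (3.3), this holds for large $L$, uniformly over bounded sets of $\zeta$. In case (ii) it holds with $L=\ell_E(2R)+1$. Monotonicity, (i) and the description of the zero set follow because $E$ is closed and stable under decreasing each $a_b$.

Fix $b$, and let $\phi_b(\zeta)=\inf\{s\ge0\mid\zeta-se_b\in E\}$. This function is convex in $\zeta^b$, because the sections of $E$ in block $b$ are convex. Integrating first over $s_b$ in (4.7) gives

$$F_E(\zeta)=\int_{\mathbb R_+^{B-1}}\phi_b\Big(\zeta-\sum_{b'\ne b}s_{b'}e_{b'}\Big)\,ds^{-b}.$$

Hence $F_E$ is convex in $\zeta^b$, and this holds for every $b$. A locally bounded convex function has a local Lipschitz constant controlled by its bound. Applying this block by block shows that $F_E$ is locally Lipschitz. ∎

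**Lemma 4.** *Let $E$ be admissible and $\zeta^*\in\Omega\setminus E$. There are $R>\|\zeta^*\|$ and a Lipschitz multiconvex function $G$ on $K_R$, whose slope in each $a_b$ is bounded below by a positive constant, such that*

$$G(\zeta^*)>0,\qquad G<0\text{ on }\Omega\cap E\cap K_R,\qquad G<0\text{ on }\Omega\cap\partial K_R.$$

*Proof.* Let $N_R=1+\max_{\Omega\cap K_R}F_E$. By Lemma 3(ii), $N_R=O(\log^BR)$. Put

$$G=F_E-N_RU_R-\tfrac12F_E(\zeta^*).$$

By (4.6), $N_RU_R(\zeta^*)\to0$, so $G(\zeta^*)>0$ for large $R$. The other properties follow from (4.5) and Lemma 3. ∎

Lemma 4 has two consequences. First, by Lemma 2, the cut of $\Omega$ by $G$ is admissible. It contains every configuration in $\Omega$ that avoids the compact set $\{G\ge0\}$. The relation $\zeta\notin\mathcal H(\Pi)$ is therefore open in $(\zeta,\Pi)$, which settles measurability.

Second, cuts transfer to finite $n$:

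> **(T)** Let $G$ be Lipschitz and multiconvex on $K_R$, with slope in each $a_b$ bounded below by a positive constant, and with $G<0$ on $\Omega\cap\partial K_R$. Then, for large $n$, the cut of $\Omega_n$ by $G$ is the image of a technology.

Indeed, the compact set $\partial K_R\cap\{G\ge0\}$ lies in $\{D<0\}$, so it eventually misses $\Omega_n$. Since $\nu$ is strictly positive, each original coordinate direction in block $b$ becomes a positive multiple of $e_b+O(\sqrt h)$. For large $n$, $G$ increases in all these directions. Lemma 2 now gives (T).

### Step 4: The estimator fills the interior

Write $\ell_n(R)=\ell_{A_n^\flat}(R)$.

**Lemma 5.** *For all $R,t\ge1$, $\ \limsup_n\Pr(\ell_n(R)>t)\le CR^me^{-ct^m}$.*

*Proof.* Let $s=16B$, choose $\eta>0$ with $\gamma Bs^2\eta^2\le1/4$, and put

$$W=\Big\{\zeta\ \Big|\ \frac1{8B}<a_b<\frac1{4B}\text{ and }|u^b|<\eta\text{ for all }b\Big\}.$$

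Then $W\subseteq K_1\cap\{|D|\le1/2\}$. For $w\in W$, every probe of $(0,w,s)$ lies in $K_4\cap\{1\le D\le5\}$.

For $D(\zeta)>0$, put $W(\zeta)=\zeta*\delta_{D(\zeta)}W$. Suppose that $\zeta\notin A_n^\flat$ and that $W(\zeta)$ contains an observation. By Lemma 1 and (4.2), there is then a point

$$\zeta'\notin A_n^\flat\quad\text{with}\quad\zeta'\in\zeta*K_{4D(\zeta)},\qquad 2D(\zeta)\le D(\zeta')\le6D(\zeta). \tag{4.8}$$

Now suppose $\ell_n(R)>t$. Start from $\zeta_0\in K_R\setminus A_n^\flat$ with $D(\zeta_0)>t$, and apply (4.8) repeatedly. Stop when $D(\zeta_j)\ge\kappa/h$, or earlier if $W(\zeta_j)$ contains no observation. The constant $\kappa$ is chosen below. For large $n$, both $R$ and $\max_{K_R}D$ are less than $\kappa/h$.

The depths grow geometrically. By (4.3), there is therefore $C_1\ge1$, independent of $R,t,\kappa$ and $n$, such that the whole path lies in

$$S=\{\zeta\mid t/2\le D(\zeta)\le6\kappa/h,\ \ \|\zeta\|\le C_1(R+D(\zeta))\}.$$

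We may take $C_1$ so large that $S$ also contains $\zeta_j*\delta_{D(\zeta_j)}(K_1\cap\{|D|\le1/2\})$ whenever $D(\zeta_j)<\kappa/h$.

Take $\epsilon=1/(4C_1)$ and $\kappa=\kappa_\epsilon/(24C_1)$ in (4.1). The part of $S$ with $D\ge R$ then lies in the interior of $\{D\ge\epsilon\|\zeta\|\}\cap K_{\kappa_\epsilon/h}$. The rest of $S$ lies in a fixed compact subset of $\{D>0\}$. So for large $n$ the intensity of $\Pi_n$ on $S$ is at least $1/2$. We bound the probability of each way of stopping.

*(a) The path reaches depth $\kappa/h$.* Its last point lies in $\{\kappa/h\le D\le6\kappa/h,\ \|\zeta\|\le2C_1D\}$. In the original coordinates, this is a fixed compact subset of an open set on which $f\ge f_0/2$. With probability tending to one it is contained in $\Psi_0\subseteq\Psi^\flat$. Hence the probability of (a) tends to zero.

*(b) The path stops at a point $\zeta$ with $D(\zeta)<\kappa/h$ and no observation in $W(\zeta)$.* Fix a compact $W'\subset W$ of positive volume, and define $W'(\zeta)$ like $W(\zeta)$. Choose $c_0\in(0,1]$ so small that

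$$|D(\xi)|\le1/2\quad\text{and}\quad\xi*\delta_{1+D(\xi)}W'\subseteq W\qquad\text{for all }\xi\in K_{c_0}.$$

Every $\zeta'\in\zeta*\delta_{D(\zeta)}K_{c_0}$ lies in $S$ and satisfies $W'(\zeta')\subseteq W(\zeta)\subseteq S$. These points fill a volume $cD(\zeta)^m$. In case (b), therefore,

$$J=\int_S\mathbf 1\{W'(\zeta')\subseteq S,\ W'(\zeta')\cap\Pi_n=\emptyset\}\,D(\zeta')^{-m}\,d\zeta'\ \ge\ c.$$

On the other hand, splitting $S$ according to the dyadic value of $D$ gives

$$\mathbb EJ\le\int_SD^{-m}e^{-cD^m}\le C\sum_{j\ge0}\Big(1+\frac R{2^jt}\Big)^me^{-c(2^jt)^m}\le CR^me^{-ct^m}.$$

Markov's inequality completes the proof. ∎

### Step 5: Convergence of the estimated sets

For $B\ge2$, the observed blocks become dense after magnification. To see this, fix $b$ and let the other blocks range over a small fixed ball around $z_0^{-b}-\epsilon\nu^{-b}$. By A2 and A3, a given magnified ball in block $b$ receives $Z_i^b$ with probability at least $ch^{(d_b+1)/2}$. Since $(d_b+1)/2\le m-1$, we have $nh^{(d_b+1)/2}\to\infty$.

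Let $\mu_n(R)$ be the largest distance, over $b$ and $\zeta\in K_R$, from $\zeta^b$ to the nearest magnified $Z_i^b$. We have shown that $\mu_n(R)\to0$ in probability. For $B=1$, set $\mu_n=0$.

The variables $\ell_n(R)$ are bounded by $CR$. Every subsequence therefore has a further subsequence along which $(\Pi_n,(\ell_n(R),\mu_n(R))_{R\in\mathbb N})$ converges in law. By Skorokhod's representation and the transfer theorem (Kallenberg, 2002, Theorems 4.30 and 6.10), we can realize the samples on one probability space so that, almost surely along that subsequence,

$$\Pi_n\to\Pi,\qquad\ell_n(R)\to\ell(R),\qquad\mu_n(R)\to0\qquad(R\in\mathbb N). \tag{4.9}$$

By Lemma 5, $\Pr(\ell(R)>t)\le CR^me^{-ct^m}$. Since $m>1$, the Borel–Cantelli lemma gives $\ell(R)\le\log R$ for all large $R$, almost surely.

**Lemma 6.** *Under (4.9), almost surely:*

*(i) if $\zeta\in\mathcal H$ and $\epsilon>0$, a neighbourhood of $\zeta-\epsilon\mathbf e$ is eventually contained in $A_n^\flat$;*

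*(ii) if $\zeta\notin\mathcal H$, a neighbourhood of $\zeta$ is eventually disjoint from $\widehat A_n$;*

*(iii) $\mathcal H$ is admissible and contains $\{\|\zeta\|<R,\ D(\zeta)>\ell(R)\}$ for every $R\in\mathbb N$.*

*Proof.* (i) Let $O$ be the open set of points having a neighbourhood that is eventually contained in $\widetilde A_n$. It is stable under decreasing each $a_b$, and

$$O\supseteq\{\|\zeta\|<R,\ D(\zeta)>\ell(R)\}\quad\text{for all }R\in\mathbb N. \tag{4.10}$$

We claim that $O$ is multiconvex and that each compact subset of $O$ is eventually contained in $A_n^\flat$. For $B=1$ this is clear, since $\widetilde A_n=A_n^\flat$ is convex.

For $B\ge2$, suppose a product of balls, one in each block, is eventually contained in $\widetilde A_n$. Since $\mu_n\to0$, the convex hull of the observed blocks in each ball eventually contains the concentric ball of half the radius. By (2.3), the product of the smaller balls is eventually contained in $A_n^\flat$. This gives the statement on compact sets. If two points of $O$ differ only in block $b$, convexity of the sections of $T_b\widetilde\Psi$ then places a fixed neighbourhood of their segment in $\widetilde A_n$. This proves the claim.

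Next let $w\in\Pi\cup\overline O$ and $\epsilon>0$. The probes of $(w-\epsilon\mathbf e,w,s)$ have depth at least $D(w)+s\epsilon$ and size at most $\|w\|+(s+1)\epsilon$. By (4.10), they lie in $O$ for a large $s$, which we fix. For $z$ near $w-\epsilon\mathbf e$ and $w'$ near $w$, the probes of $(z,w',s)$ then lie in a fixed compact subset of $O$.

If $w\in\Pi$, take for $w'$ observations converging to $w$ and apply the first part of Lemma 1. If $w\in\overline O$, take $w'\in O$ and apply the second part to $O$. In both cases,

$$w-\epsilon\mathbf e\in O. \tag{4.11}$$

Letting $\epsilon\to0$ shows that $\overline O$ contains $\Pi$ and is multiconvex. By (4.10) it is admissible, so $\mathcal H\subseteq\overline O$. Now (i) follows from (4.11) and the claim.

(ii) If $\zeta\notin\Omega$, use $\widehat A_n\subseteq\Omega_n$. Otherwise some admissible $E\supseteq\Pi$ omits $\zeta$, and we take $G$ from Lemma 4. The compact set $\{G\ge0\}$ contains no point of $\Pi$, so eventually it contains no point of $\Pi_n$. By (T), the cut of $\Omega_n$ by $G$ is then the image of a technology containing the sample. It therefore contains $\widehat A_n$. It also omits a fixed neighbourhood of $\zeta$.

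(iii) By (ii), $O\subseteq\mathcal H$. Hence $\mathcal H=\overline O$, and (4.10) applies. ∎

### Step 6: Continuity of the limit law

The function $H$ is nondecreasing, vanishes on $(-\infty,0)$, and is right-continuous because $\mathcal H$ is closed. We prove left-continuity at a fixed $t\ge0$ by showing that the influence of distant points decays rapidly.

For a large integer $k$, put

$$R=k^4,\qquad \epsilon=k^{-5m},\qquad L=2\Lambda k,\qquad E=\mathcal H\big(\Pi\cap\{D\ge2B\epsilon\}\big).$$

The process $\Pi\cap\{D\ge2B\epsilon\}$ has the law of $\Pi-2\epsilon\mathbf e$. So $E$ has the law of $\mathcal H-2\epsilon\mathbf e$, and it is almost surely admissible. Consider the event

$$\mathcal E_k=\{\Pi\cap K_R\subseteq E\ \text{ and }\ \ell_E(2R)\le k\}.$$

The first condition fails with probability at most $C\epsilon R^{m-1}$. The second fails with probability tending to zero, because $\mathcal H$ satisfies (3.3) almost surely. Thus $\Pr(\mathcal E_k)\to1$.

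Work on $\mathcal E_k$ and write $F=F_E$. We claim that if $\zeta\in\mathcal H$, $F(\zeta)>0$ and $\zeta*K_{2L}\subseteq K_R$, then

$$F(\zeta')\ge2F(\zeta)\quad\text{for some }\zeta'\in\mathcal H\cap(\zeta*K_{2L}). \tag{4.12}$$

Indeed, $\zeta\notin E$, so $\tau=D(\zeta)$ lies in $[0,k]$. Put $\xi=\zeta+\tau e_1$ and $K=\xi*K_L$. Then $D(\xi)=0$, $\zeta=\xi*(-\tau e_1)\in K$ and $K\subseteq\zeta*K_{2L}$. Let $N=\max_{\mathcal H\cap K}F$, and define on $K$

$$G(\cdot)=F(\cdot)-N\,U_L(\xi^{-1}*\cdot).$$

This function is multiconvex and nondecreasing in each $a_b$. By (4.5), it is nonpositive on $\mathcal H\cap\partial K$. It is also nonpositive on $\Pi\cap K$, where $F$ vanishes. By Lemma 2, the cut of $\mathcal H$ by $G$ is admissible and contains $\Pi$. The definition of $\mathcal H$ then implies that the cut removes nothing. So $G(\zeta)\le0$, and (4.6) gives $F(\zeta)\le N\Lambda\tau/L\le N/2$. This proves (4.12).

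Suppose now that $\zeta_0=-te_1\in\mathcal H$ and $F(\zeta_0)>0$. We can apply (4.12) $k$ times, because by (4.3) all the sets involved lie in $K_{Ck^3}\subseteq K_R$. Lemma 3(ii) then gives, for large $k$,

$$F(\zeta_0)\le2^{-k}(k+1)^B<\epsilon^B.$$

This is also true if $F(\zeta_0)=0$. By Lemma 3(i), $\zeta_0-\epsilon\mathbf e\in E$. Using the law of $E$ and (4.4), we obtain

$$H(t)\le\Pr(\zeta_0-\epsilon\mathbf e\in E)+\Pr(\mathcal E_k^c)=H(t-B\epsilon)+o(1).$$

Hence $H$ is continuous, and $H(0)=0$.

### Step 7: Completion of the proof

*Part (1).* It remains to bound the tail. By Lemma 6(iii), for $t\ge2$,

$$1-H(t)\le\Pr\big(\ell(\lfloor t\rfloor+1)>t/2\big)\le Ce^{-ct^m}.$$

For the lower bound, let $t>0$ and $L=2\Lambda t$, and cut $\Omega$ by $G=1-U_L$ on $K_L$. By (4.5), (4.6) and Lemma 2, the cut is admissible and omits $-te_1$. It contains $\Pi$ whenever $\Pi\cap K_L=\emptyset$, which has probability at least $e^{-Ct^m}$.

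*Parts (2) and (3).* Fix $t\ge0$, and let $\zeta_n$ be the image of $z_0-thr$. Then $\zeta_n\to\zeta=(0,a)$ with $a_b=-t\,\nu^b\cdot r^b$, so $D(\zeta)=t$. By (2.5),

$$\{\zeta_n\in A_n^\flat\}\subseteq\{\Delta(\Psi^\flat)\le th\}\subseteq\{\Delta(\widehat\Psi)\le th\}=\{\zeta_n\in\widehat A_n\}.$$

Along any subsequence as in (4.9), Lemma 6 and (4.4) give, for every $\epsilon>0$,

$$H(t-B\epsilon)\le\liminf_n\Pr(\zeta_n\in A_n^\flat)\le\limsup_n\Pr(\zeta_n\in\widehat A_n)\le H(t).$$

The function $H$ is continuous and does not depend on the subsequence. Hence both $\Delta(\Psi^\flat)/h$ and $\Delta(\widehat\Psi)/h$ converge in law to $H$. This proves (2).

These two variables are ordered, so the difference of their arctangents is nonnegative. Its mean tends to zero. Together with tightness, this proves (3).

*Part (4).* Apply (T) to $G=\frac12-U$ on $K_1$, and let $\Psi_n'$ be the resulting technology. For $t=1/(4\Lambda)$, the point $\zeta$ above has $G(\zeta)\ge1/4$ by (4.6). Hence $\theta_n'\ge\theta+h/(4\Lambda)$ for large $n$.

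The removed set has probability $O(1/n)$, so

$$P^n\ge P(\Psi_n')^n\,(P_n')^n\ge c\,(P_n')^n$$

as measures. No estimate can be at distance less than $h/(8\Lambda)$ from both $\theta$ and $\theta_n'$. This proves (4). ∎

**Proof of Corollary 1.** We use Theorem 2.1 of Politis and Romano (1994). For i.i.d. data, it assumes that $\tau_n(\bar\theta_n-\theta)$ has a limit law that is continuous at its $(1-\alpha)$-quantile, and that $k\to\infty$, $k/n\to0$ and $\tau_k/\tau_n\to0$. It concludes that $\tau_n(\bar\theta_n-\theta)$ is at most the subsampling $(1-\alpha)$-quantile with probability tending to $1-\alpha$.

Theorem 1 verifies these conditions with $\tau_n=n^{1/m}$. Infinite scores have vanishing probability and do not affect the limit. Finally, $\theta\le\hat\theta\le\tilde\theta$ always holds. ∎

## 5 Conclusions

We have obtained the limit distribution of efficiency scores estimated under convex input sets and convex output sets, at frontier points satisfying A2 and A3. It yields asymptotically exact confidence intervals without convexity of the production set. The possibly infinite recursion can be replaced by a finite one at no first order cost.

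At such points, giving up convexity of the production set changes the rate as much as adding one variable to a DEA model. With three inputs and three outputs, the rate is $n^{-1/4}$. The rates are $n^{-2/7}$ for DEA under full convexity, $n^{-1/5}$ when only one family of sections is convexified, and $n^{-1/6}$ for FDH.

The results are pointwise and asymptotic. They do not cover flat isoquants, give a closed form for $H$ in general, or say how to choose the subsample size in a small sample.

[^1]: If each observation moves by at most $\epsilon$ in each coordinate, the new estimate is contained in $\widehat\Psi+(\epsilon,\dots,\epsilon)$. The relation $z\in\widehat\Psi$ is therefore closed in $z$ and the sample, so $\hat\theta$ is measurable. The sets in (2.4) are semialgebraic in $z$ and the sample.
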